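\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimal Convergence Rates for Reserve Prices\\ in First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bids in a first-price auction depend on the reserve price, so a seller has to experiment to find a good reserve. Feng, Lahaie, Schneider and Ye showed that $N$ auctions suffice to bring the squared gradient of a smooth revenue curve down to $\widetilde O(\eps+\eps_D+N^{-1/3})$. Here $\eps$ bounds how far a responding bidder overshoots the reserve, and $\eps_D$ is the error of the seller's demand model. We show that the optimal rate is
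\[
\Theta\big(\eps N^{-1/2}+\min\{\eps_D,N^{-1/2}\}+N^{-1}\big).
\]
This improves each of the three terms, has no logarithmic factors, and cannot be improved by any adaptive algorithm. The reserve we output also approaches the \emph{globally} optimal revenue at the best possible rate, which we determine. A second algorithm attains the gradient bound up to logarithmic factors without knowing $\eps$, $\eps_D$ or the smoothness constant, and we prove that a logarithmic loss is then necessary.
\end{abstract}

\section{Introduction}

The winner of a first-price auction pays its own bid, so a reserve price can raise revenue only by changing how bidders bid. A seller who does not know how bidders react must post different reserves and compare the outcomes. Publishers of display ads face this problem, and the traffic they can spend on experiments is limited. We ask how accurately a reserve can be optimized with $N$ auctions.

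We work in the model of Feng, Lahaie, Schneider and Ye~\cite{FLSY}, where the winning bid is a fixed but unknown function of the reserve and the highest value. They run gradient ascent with finite-difference estimates and measure progress by the squared projected gradient at the best iterate. For arbitrary bidders they obtain $\widetilde O(N^{-1/4})$. Their main result uses two kinds of structure: bidders who are forced to raise their bids exceed the reserve by at most $\eps$, and the seller has a model of the demand curve with error $\eps_D$. In that case they obtain
\begin{equation}\label{eq:old}
\widetilde O\big(\eps+\eps_D+N^{-1/3}\big)
\end{equation}
\cite[Corollary 4.1]{FLSY}. They prove no lower bounds. The bound~\eqref{eq:old} also stops improving once it reaches $\eps+\eps_D$, and it does not say how much revenue the reserve earns.

\subsection*{Our Results}

We determine the minimax rate of this problem. Suppose that the revenue curve is $L$-smooth, let $p$ be the allowed failure probability, and put $n=N/\ln(1/p)$. Our algorithm outputs one reserve whose squared projected gradient is $O(\Phi(n))$ and whose revenue is within $O(\Psi(n))$ of the global maximum (Theorem~\ref{thm:main}), where
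\begin{align}
\Phi(n)&=\frac1n+\frac{L\eps}{\sqrt n}+L\min\Big\{\eps_D,\frac1{\sqrt n}\Big\},\label{eq:Phi}\\
\Psi(n)&=\frac1{\sqrt n}+L^{1/5}\Big(\frac{\eps^2}{n}\Big)^{2/5}+\min\Big\{\eps_D,\frac{L^{1/5}}{n^{2/5}}\Big\}.\label{eq:Psi}
\end{align}
For $1\le L\le n^{1/3}$, both bounds are optimal up to constants, jointly in $N,p,L,\eps$ and $\eps_D$ (Theorem~\ref{thm:lower}). Table~\ref{tab:rates} lists some special cases.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Response model & Demand model & Bound in \cite{FLSY}, up to logs & Optimal rate\\
\midrule
perfect & exact & $N^{-1/3}$ & $N^{-1}$\\
$\eps$-bounded & exact & $\eps+N^{-1/3}$ & $\eps N^{-1/2}+N^{-1}$\\
perfect & error $\eps_D$ & $\eps_D+N^{-1/3}$ & $\min\{\eps_D,N^{-1/2}\}+N^{-1}$\\
diminishing sensitivity & exact & no better than $N^{-1/3}$ & $N^{-1/2}$\\
arbitrary & none & $N^{-1/4}$ & $N^{-1/2}$\\
\bottomrule
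\end{tabular}
\caption{Squared projected gradient after $N$ auctions, for constant $L$ and $p$.}\label{tab:rates}
\end{table}

The upper bound splits the payment above the reserve $r$ at the level $r+\eps$. The upper part can be learned for all reserves from one batch of auctions, and the error of this estimate has small \emph{slope} as a function of $r$. The lower part has to be sampled at each reserve, but it lies in $[0,\eps]$. Thus $\eps$ enters as a noise level, whereas in~\eqref{eq:old} it is a bias. We optimize the resulting estimate by a bisection that spends most of its samples at the finest scales.

We prove two further results. First, the gradient bound can be attained without knowing $L$, $\eps$ or $\eps_D$ at the cost of a factor $O(\log N\log\log N)$ in the sample size, and a factor $\Omega(\log N)$ is unavoidable (Theorems~\ref{thm:adaptive} and~\ref{thm:lower-adaptive}). Second, the diminishing sensitivity assumption of~\cite{FLSY} does not improve the worst-case rate, even when demand is known exactly (Theorem~\ref{thm:lower-ds}).

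Our results are theoretical, and we report no experiments. Unlike gradient ascent, our algorithms post reserves throughout the feasible interval, and we do not analyze the revenue lost while experimenting.

\subsection*{Related Work}

The model, the separation of revenue into demand and bidding components, and the idea of exploiting that high bids ignore the reserve are due to Feng et al.~\cite{FLSY}. We know of no later improvement of~\eqref{eq:old}. Zhang et al.~\cite{ZLZ} study the same feedback under Lipschitz conditions and show that $\widetilde\Theta(\gamma^{-3})$ queries are needed to find a $\gamma$-optimal reserve. Their bounds use neither a bounded response nor a demand model. For \emph{posted prices} see \cite{KL,PSTW}; as in that literature, our hard instances perturb a flat revenue curve. For \emph{second-price auctions}, Cesa-Bianchi et al.~\cite{CGM} use samples at a low reserve to learn about all higher reserves. We do the same for one component of revenue.

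Our search procedure belongs to the literature on \emph{stationary points in low dimension} \cite{Vav,BM,CBS}, which assumes exact function values. Three-point bracketing goes back to Kiefer~\cite{Kie}. Bubeck and Mikulincer~\cite{BM} maintain a bracket with a slope tolerance, and Vavasis~\cite{Vav} starts a local method from the best point of a grid. Noisy interval elimination has been studied for unimodal and convex objectives \cite{YM,AFH}. For \emph{global optimization} of a smooth function from noisy values, the exponent $2/5$ is classical; see~\cite{WBS}. The main contribution here is the exact dependence on $\eps$ and $\eps_D$, which yields rates that are impossible for a black-box objective.

Finally, rates that take the minimum of a model error and a purely online rate appear in work on \emph{biased offline data}, for finitely many arms~\cite{CL} and for linear demand~\cite{ZZX}. Bartlett et al.~\cite{BGV} adapt to an unknown noise range in global optimization. Our adaptive estimator uses soft thresholding~\cite{DJ}.

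\section{Preliminaries}

Reserves are chosen from a fixed interval $\CC=[\ell,u]\subset(0,1)$. Constants in $O(\cdot)$ depend only on its length $u-\ell>0$. In each auction the highest value $v\in[0,1]$ is drawn independently from an unknown distribution $\F$. The seller posts $r\in\CC$ and observes the winning bid $b(r,v)$. This bid is $0$ if $v<r$, lies in $[r,v]$ otherwise, and is nondecreasing in $v$. Our upper bounds do not use monotonicity, and they allow randomized bids.

Let $\B(r)$ be the law of $b(r,v)$. For $X\sim\B(r)$ define
\[
\mu(r)=\E[X],\qquad S_r(x)=\Pr[X>x],\qquad D(r)=\Pr[v\ge r]=S_r(0).
\]
Write $\mu^*=\max_{\CC}\mu$ and $x_+=\max\{x,0\}$. Since $X\in\{0\}\cup[r,1]$, we have the decomposition of~\cite{FLSY},
\begin{equation}\label{eq:basic}
\mu(r)=rD(r)+\E[(X-r)_+]=rD(r)+\int_r^1S_r(x)\,dx.
\end{equation}
An algorithm runs at most $N$ auctions, with adaptively and possibly randomly chosen reserves, and outputs $\hat r\in\CC$. Throughout, $0<p\le1/10$ and $n=N/\ln(1/p)\ge1$.

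As in~\cite{FLSY}, stationarity is measured by the gradient mapping
\[
\PP_\alpha(r)=\frac1\alpha\big(\Pi_\CC(r+\alpha\mu'(r))-r\big),
\]
where $\Pi_\CC$ is the projection onto $\CC$. Its magnitude is nonincreasing in the step size $\alpha$. Let $R(r)=\sup_{\alpha>0}|\PP_\alpha(r)|$. Then $R(r)=|\mu'(r)|$ in the interior, $R(\ell)=\mu'(\ell)_+$ and $R(u)=(-\mu'(u))_+$. Our main upper bound is for $R$, so it covers every step size. Our lower bounds are for $\PP_{1/L}$, so they cover $R$ and every step size $\alpha\le1/L$.

\subsection*{Response and Demand Models}

A bidding function has \emph{$\eps$-bounded response}~\cite{FLSY} if $b(r,v)=b(0,v)$ whenever $b(0,v)\ge r$, and $b(r,v)\in[r,r+\eps]$ whenever $b(0,v)<r\le v$. The case $\eps=0$ is called \emph{perfect response}. A bidding function has \emph{diminishing sensitivity} if, for all $r<r'$ in $\CC$, the difference $b(r',v)-b(r,v)$ is nonincreasing in $v\ge r'$.

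An instance consists of $\F$, $b$ and a demand model $f:\CC\to\mathbb R$. Of these the seller knows only $f$.

\begin{definition}\label{def:class}
For $L\ge1$ and $\eps,\eps_D\in[0,1]$, the class $\I(L,\eps,\eps_D)$ consists of the instances such that:
\begin{enumerate}
\item[(i)] $\mu$ is $L$-smooth, that is, $\mu'$ exists and is $L$-Lipschitz on $\CC$;
\item[(ii)] $S_r(x)=S_\ell(x)$ for all $r\in\CC$ and $x\ge r+\eps$;
\item[(iii)] the function $g(r)=r(D(r)-f(r))$ satisfies $|g(r)-g(r')|\le\eps_D$ for all $r,r'\in\CC$.
\end{enumerate}
\end{definition}

Condition (i) is also assumed in~\cite{FLSY}. Condition (ii) follows from $\eps$-bounded response, because for $x\ge r+\eps$ the events $b(r,v)>x$ and $b(\ell,v)>x$ both coincide with $b(0,v)>x$. Condition (iii) says that a difference quotient of $rf(r)$ at spacing $\delta$ has bias at most $\eps_D/\delta$. This is the demand hypothesis behind~\eqref{eq:old}, which we read as holding at every spacing. It holds if $|f-D|\le\eps_D/2$ on $\CC$. Every response model satisfies (ii) with $\eps=1$, and a seller with no demand model can take $f=0$ and $\eps_D=1$.

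\section{Bisection Framework}

We first separate the search for a reserve from the estimation of revenue. The search operates on the following kind of object.

\begin{definition}
A \emph{$(\sigma,\lambda,\kappa)$-surrogate} is a function $\tilde\mu=A+W$ on $\CC$ with three properties. The function $A$ is known. One auction at reserve $r$ provides an independent sample in $[0,\sigma]$ with mean $W(r)$. Finally,
\begin{equation}\label{eq:surrogate}
\big|(\tilde\mu-\mu)(r)-(\tilde\mu-\mu)(r')\big|\le\lambda|r-r'|+\kappa\qquad\text{for all }r,r'\in\CC.
\end{equation}
\end{definition}

A surrogate need not be smooth or even continuous. Our method has three stages: building a surrogate, finding a starting reserve, and refining it. Each stage receives $m=\lfloor N/3\rfloor\ge N/6$ auctions.

Algorithm~\ref{alg:bisection} is the refinement stage. It maintains a reserve $r_k$ whose neighbors at distance $2^{-k}$ are better by at most a tolerance $t_k$. The inherited tolerance is halved in each round. Early errors are therefore discounted geometrically, and early rounds need few samples.

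\begin{algorithm}[t]
\caption{Bisection on a surrogate $\tilde\mu=A+W$.}\label{alg:bisection}
\begin{algorithmic}
\STATE {\bf Input:} A reserve $r_0\in\CC$ and a resolution $h=2^{-K}\le(u-\ell)/2$. Set $t_0=0$.
\FOR{$k=1,\dots,K$}
\STATE Set $j=K-k$, \ $m_k=\lfloor2^{-j}m/6\rfloor$, \ $\xi_k=\sigma\sqrt{6\cdot2^j\ln(36\cdot2^j/p)/m}$.
\STATE For each $y\in\{r_{k-1},r_{k-1}\pm2^{-k}\}\cap\CC$, let $Z_k(y)$ be $A(y)$ plus the mean of $m_k$ fresh samples at $y$. (An empty mean is $0$.)
\STATE If some such $y$ has $Z_k(y)-Z_k(r_{k-1})>t_{k-1}/2+2\xi_k$, set $r_k=y$. Otherwise set $r_k=r_{k-1}$.
\STATE Set $t_k=t_{k-1}/2+4\xi_k$.
\ENDFOR
\STATE {\bf Output:} $\hat r=\ell$ if $r_K-h<\ell$; \ $\hat r=u$ if $r_K+h>u$; \ otherwise $\hat r=r_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
Let $\mu$ be $L$-smooth. On a $(\sigma,\lambda,\kappa)$-surrogate, Algorithm~\ref{alg:bisection} runs at most $m$ auctions and has $t_K=O(\sigma/\sqrt n)$. With probability at least $1-p/3$,
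\[
R(\hat r)\le G\quad\text{and}\quad\mu(\hat r)\ge\mu(r_0)-\lambda-\kappa-hG,\qquad\text{where } G=\lambda+2Lh+\frac{\kappa+t_K}{h}.
\]
\end{theorem}

Note that $\lambda$ is not divided by $h$. The second inequality shows that refinement nearly preserves the revenue of the starting reserve, which we choose by best-arm identification on a grid.

\begin{theorem}\label{thm:global}
Let $\mu$ be $L$-smooth. Given a $(\sigma,\lambda,\kappa)$-surrogate and an integer $M\ge2$, one can use at most $m$ auctions to find $r_0\in\CC$ such that, with probability at least $1-p/3$,
\[
\mu^*-\mu(r_0)\le\lambda+\kappa+O\big(L/M^2+\sigma\sqrt{M/n}\big).
\]
\end{theorem}

These theorems are proved in Appendices~\ref{app:local} and~\ref{app:global}.

\subsection*{The Naive Surrogate}

Taking $A=0$ and using the winning bid as the sample gives a $(1,0,0)$-surrogate under any response model. It leads to $R(\hat r)^2=O(L/\sqrt n)$ and $\mu^*-\mu(\hat r)=O(L^{1/5}n^{-2/5})$, which is the case $\eps=\eps_D=1$ of Theorem~\ref{thm:main} below. Faster rates require a surrogate with less noise.

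\section{Variance Reduced Revenue Estimation}

\subsection{A Three-Part Revenue Decomposition}

We write revenue as the sum of a demand component, an \emph{overshoot} component and a \emph{tail} component. The tail component is an expectation under the single distribution $\B(\ell)$, whatever the reserve.

\begin{theorem}\label{thm:decomposition}
For every instance in $\I(L,\eps,\eps_D)$ and every $r\in\CC$,
\begin{equation}\label{eq:three}
\mu(r)=rD(r)+\underbrace{\E_{X\sim\B(r)}\big[\min\{(X-r)_+,\eps\}\big]}_{W(r)}+\E_{X\sim\B(\ell)}\big[(X-r-\eps)_+\big].
\end{equation}
Let $X_1,\dots,X_m$ be the winning bids in $m$ auctions at reserve $\ell$, and put
\[
A(r)=rf(r)+\frac1m\sum_{i=1}^m(X_i-r-\eps)_+.
\]
With probability at least $1-p/3$, the function $A+W$ is an $(\eps,\sqrt{6/n},\eps_D)$-surrogate.
\end{theorem}

We call $A+W$ the \emph{structured} surrogate. Its tail component has error of order $n^{-1/2}$, as a plain revenue estimate would. However, the same bids are used at every reserve, so this error nearly cancels when two nearby reserves are compared. The proof is in Appendix~\ref{app:decomposition}.

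\subsection{The Optimal Convergence Rate}

Write $\Phi=\Phi(n)$ and $\Psi=\Psi(n)$ for the quantities in~\eqref{eq:Phi} and~\eqref{eq:Psi}. The full algorithm is as follows.
\begin{enumerate}
\item Build the structured surrogate.
\item Find $r_0$ by Theorem~\ref{thm:global} with $M=1+\lceil\sqrt{L/\Psi}\rceil$. Use the structured surrogate if $\eps_D\le L^{1/5}n^{-2/5}$, and the naive one otherwise.
\item Run Algorithm~\ref{alg:bisection} from $r_0$, with $h$ the largest power of two not exceeding $(u-\ell)\sqrt\Phi/(4L)$. Use the structured surrogate if $\eps_D\le n^{-1/2}$, and the naive one otherwise.
\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:main}
On every instance in $\I(L,\eps,\eps_D)$, this algorithm runs at most $N$ auctions. With probability at least $1-p$, its output satisfies both
\[
\sup_{\alpha>0}|\PP_\alpha(\hat r)|^2=O\Big(\frac1n+\frac{L\eps}{\sqrt n}+L\min\Big\{\eps_D,\frac1{\sqrt n}\Big\}\Big)
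\qquad\text{and}\qquad
\mu^*-\mu(\hat r)=O(\Psi(n)).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The guarantee concerns the reserve that is output, while~\eqref{eq:old} concerns the best of many iterates. For constant $L$ and $p$, the rate $1/N$ persists as long as $\eps\le N^{-1/2}$ and $\eps_D\le1/N$. The different thresholds in steps 2 and 3 reflect that a demand model can be accurate enough to choose among distant reserves and still too coarse to refine the choice.

\subsection{Unknown Parameters}

A seller may not know how bidders respond or how good its demand model is. In that case we let the data decide where $\B(r)$ differs from $\B(\ell)$ and whether $f$ needs correction. Let
\[
K=\lceil\log_2N\rceil,\qquad J=2K+2,\qquad n'=\frac{N}{J\ln(2J/p)},\qquad\rho=\frac1{\sqrt{n'}},
\]
and let $T(z)=\operatorname{sign}(z)(|z|-2\rho)_+$. A \emph{batch} consists of $\lfloor N/J\rfloor$ auctions at one reserve.

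First run a reference batch at $\ell$. Let $\bar S$ be its empirical survival function, and let $\bar g=\ell(\bar S(0)-f(\ell))$. To \emph{evaluate} a reserve $r$, run a fresh batch at $r$ with empirical survival function $\hat S_r$, set $\hat g(r)=r(\hat S_r(0)-f(r))$, and store
\begin{equation}\label{eq:soft}
\hat\mu(r)=rf(r)+T\big(\hat g(r)-\bar g\big)+\int_r^1\Big[\bar S(x)+T\big(\hat S_r(x)-\bar S(x)\big)\Big]dx.
\end{equation}
Evaluate an arbitrary $r_0\in\CC$. For $k=1,\dots,K$, evaluate the points of $\{r_{k-1}\pm2^{-k}\}\cap\CC$, and let $r_k$ have the largest stored value among these points and $r_{k-1}$. Output $\hat r=r_K$.

\begin{theorem}\label{thm:adaptive}
Suppose $n'\ge1$. This algorithm runs at most $N$ auctions and does not use $L$, $\eps$ or $\eps_D$. On every instance in $\I(L,\eps,\eps_D)$ with $L\le\sqrt N$, it satisfies $|\PP_{1/L}(\hat r)|^2=O(\Phi(n'))$ with probability at least $1-p$.
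\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. We make no claim of global optimality for this algorithm.

\section{Lower Bounds}

In this section $\CC=[1/4,1/2]$, and $c>0$ is an absolute constant. All hard instances have deterministic bidding functions that are monotone in value and never exceed it. The first result shows that every term in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
Let $1\le L\le n^{1/3}$ and $\eps,\eps_D\in[0,1]$. For every algorithm there is an instance in $\I(L,\eps,\eps_D)$ with $\eps$-bounded response on which
\[
\Pr\big[|\PP_{1/L}(\hat r)|^2\ge c\,\Phi(n)\big]>p.
\]
There is also such an instance on which $\Pr[\mu^*-\mu(\hat r)\ge c\,\Psi(n)]>p$.
\end{theorem}

Feng et al.\ propose quantile truncation for bidders with diminishing sensitivity. The next result shows that no method improves on the rates of the naive surrogate over this whole class. It does not rule out gains on particular instances, such as those in their experiments.

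\begin{theorem}\label{thm:lower-ds}
Let $1\le L\le n^{1/3}$. For every algorithm there is an instance with $L$-smooth revenue, diminishing sensitivity and $f=D$ on which $\Pr[|\PP_{1/L}(\hat r)|^2\ge cL/\sqrt n]>p$. There is also such an instance on which $\Pr[\mu^*-\mu(\hat r)\ge cL^{1/5}n^{-2/5}]>p$.
\end{theorem}

Finally, for constant $p$ the effective sample size in Theorem~\ref{thm:adaptive} is of order $N/(\ln N\ln\ln N)$. The factor $\ln N$ cannot be removed. We do not know whether the factor $\ln\ln N$ can.

\begin{theorem}\label{thm:lower-adaptive}
Let $N$ be sufficiently large. For every algorithm that is given only $N$ and $f$, there are $L\in[1,N^{1/3}]$, $\eps_D\in\{0,1\}$ and a perfect response instance in $\I(L,0,\eps_D)$ on which
\[
\Pr\big[|\PP_{1/L}(\hat r)|^2\ge c\,\Phi(N/\ln N)\big]>1/10.
\]
\end{theorem}

These results are proved in Appendices~\ref{app:instances}--\ref{app:lower-adaptive}.

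\appendix

\section{Omitted Proofs: Upper Bounds}

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{Mas}: the empirical survival function $\hat S$ of $m$ i.i.d.\ samples with survival function $S$ satisfies $\Pr[\sup_x|\hat S(x)-S(x)|>z]\le2e^{-2mz^2}$.

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{lemma}\label{lem:mvt}
Let $\mu$ be $L$-smooth, let $x\in\CC$ and $h>0$, and put $I=[x-h,x+h]\cap\CC$. If $x+h\in\CC$ and $\mu(x+h)\le\mu(x)+\eta h$, then $\mu'\le\eta+2Lh$ on $I$. If $x-h\in\CC$ and $\mu(x-h)\le\mu(x)+\eta h$, then $\mu'\ge-\eta-2Lh$ on $I$.
\end{lemma}

\begin{proof}
In the first case the mean value theorem gives $z\in(x,x+h)$ with $\mu'(z)\le\eta$. Every point of $I$ is within $2h$ of $z$. The second case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The number of auctions is at most $3\sum_{j\ge0}2^{-j}m/6=m$. Since $p\le1/10$, we have $\ln(36\cdot2^j/p)\le(3+j)\ln(1/p)$. Together with $m\ge N/6$, this gives
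\[
t_K=4\sum_{j=0}^{K-1}2^{-j}\xi_{K-j}\le\frac{24\sigma}{\sqrt n}\sum_{j\ge0}2^{-j/2}\sqrt{3+j}=O(\sigma/\sqrt n).
\]

\emph{Accuracy of the estimates.} We claim that with probability at least $1-p/3$, every estimate satisfies $|Z_k(y)-\tilde\mu(y)|\le\xi_k$. This is trivial if $\sigma=0$. If $m_k=0$, then $2^{-j}m<6$, so $\xi_k\ge\sigma$ and the bound always holds. If $m_k\ge1$, then $m_k\ge2^{-j}m/12$. Conditionally on the past, Hoeffding's inequality bounds the failure probability of one estimate by $2\exp(-2m_k\xi_k^2/\sigma^2)\le2^{-j}p/18$. Summing over three points and all $j\ge0$ proves the claim. Assume this event from now on.

\emph{The invariant.} We show by induction that $\tilde\mu(r_k)\ge\tilde\mu(r_0)$ and
\begin{equation}\label{eq:invariant}
\tilde\mu(y)\le\tilde\mu(r_k)+t_k\qquad\text{for all }y\in\{r_k\pm2^{-k}\}\cap\CC.
\end{equation}
For $k=0$ the set is empty, since $u-\ell<1$. If the algorithm stays in round $k$, each neighbor is better by at most $t_{k-1}/2+4\xi_k=t_k$. If it moves, then
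\[
\tilde\mu(r_k)>\tilde\mu(r_{k-1})+t_{k-1}/2.
\]
One neighbor of $r_k$ is $r_{k-1}$, which is worse than $r_k$. The other is a point $y\in\{r_{k-1}\pm2^{-(k-1)}\}$. If $y\in\CC$, the induction hypothesis gives $\tilde\mu(y)\le\tilde\mu(r_{k-1})+t_{k-1}<\tilde\mu(r_k)+t_{k-1}/2$. This completes the induction.

\emph{The output.} By~\eqref{eq:surrogate} and the invariant, $\mu(r_K)\ge\mu(r_0)-\lambda-\kappa$. Also $\mu(y)\le\mu(r_K)+\eta h$ for $y\in\{r_K\pm h\}\cap\CC$, where $\eta=\lambda+(\kappa+t_K)/h$. If both neighbors lie in $\CC$, then $\hat r=r_K$, and Lemma~\ref{lem:mvt} gives $|\mu'(\hat r)|\le G$. If $r_K-h<\ell$, then $r_K+h\in\CC$ because $2h\le u-\ell$. The lemma then gives $\mu'\le G$ on $[\ell,r_K]$, so $R(\ell)\le G$ and $\mu(\ell)\ge\mu(r_K)-hG$. The case $r_K+h>u$ is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

We use the guarantee for median elimination~\cite{EMM}. Given at most $M$ arms with rewards in $[0,1]$, an accuracy $\gamma\in(0,1)$ and $\delta\in(0,1/2]$, it draws at most $C_0M\gamma^{-2}\ln(1/\delta)$ samples, where $C_0$ is an absolute constant. With probability at least $1-\delta$, it returns an arm whose mean is within $\gamma$ of the largest.

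\begin{proof}
Let $\Gamma$ consist of $M$ equally spaced points of $\CC$, including both endpoints. A maximizer of $\mu$ is either an endpoint or a zero of $\mu'$. Smoothness therefore gives $\max_\Gamma\mu\ge\mu^*-L/(8(M-1)^2)$. By~\eqref{eq:surrogate}, it now suffices to maximize $\tilde\mu$ over $\Gamma$ to within $O(\sigma\sqrt{M/n})$.

If $\sigma=0$, then $\tilde\mu=A$ is known. Otherwise let $A^*=\max_\Gamma A$, and discard the points with $A(r)<A^*-\sigma$. They cannot maximize $\tilde\mu$, since $0\le W\le\sigma$. At a remaining point $r$, convert each sample $Y$ into the reward $(A(r)+Y-A^*+\sigma)/(2\sigma)\in[0,1]$.

Let $\gamma=\sqrt{C_0M\ln(3/p)/m}$. If $\gamma\ge1$, return any remaining point. Otherwise run median elimination with $\delta=p/3$, which uses at most $m$ auctions. In both cases, with probability at least $1-p/3$, the loss in $\tilde\mu$ is at most $2\sigma\gamma=O(\sigma\sqrt{M/n})$.
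\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomposition}}\label{app:decomposition}

\begin{proof}
We have $(X-r)_+=\min\{(X-r)_+,\eps\}+(X-r-\eps)_+$. By Definition~\ref{def:class}(ii),
\[
\E_{\B(r)}[(X-r-\eps)_+]=\int_{r+\eps}^\infty S_r(x)\,dx=\int_{r+\eps}^\infty S_\ell(x)\,dx=\E_{\B(\ell)}[(X-r-\eps)_+].
\]
Substituting into~\eqref{eq:basic} proves~\eqref{eq:three}.

An auction at $r$ provides the sample $\min\{(X-r)_+,\eps\}\in[0,\eps]$, whose mean is $W(r)$. Let $\hat S$ be the empirical survival function of $X_1,\dots,X_m$. Then
\[
A(r)+W(r)-\mu(r)=-g(r)+\int_{r+\eps}^\infty\big(\hat S(x)-S_\ell(x)\big)\,dx.
\]
The first term varies by at most $\eps_D$ over $\CC$. The second is Lipschitz in $r$ with constant $\sup_x|\hat S(x)-S_\ell(x)|$. By the DKW inequality, this constant exceeds $\sqrt{6/n}$ with probability at most $2e^{-12m/n}\le2p^2\le p/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

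\begin{proof}
Each step uses at most $m$ fresh auctions. Given that the earlier steps succeed, it fails with probability at most $p/3$. Assume that all three succeed. Since $L,n\ge1$, we have $\Psi\le3L$ and $\Phi\le3L/\sqrt n$.

Consider the surrogate used in step 2. For either choice,
\[
\lambda+\kappa=O(\Psi)\qquad\text{and}\qquad L^{1/5}(\sigma^2/n)^{2/5}\le\Psi.
\]
The second inequality says that $\sigma/\sqrt n\le\Psi^{5/4}L^{-1/4}$. Since $\Psi\le3L$, we have $M=\Theta(\sqrt{L/\Psi})$. Hence $L/M^2=O(\Psi)$ and $\sigma\sqrt{M/n}=O(\Psi)$. Theorem~\ref{thm:global} gives $\mu^*-\mu(r_0)=O(\Psi)$.

In step 3, the bound $\Phi\le3L^2$ gives $h\le(u-\ell)/2$, as Algorithm~\ref{alg:bisection} requires. Also $h=\Theta(\sqrt\Phi/L)$. For either choice of surrogate,
\[
\lambda+\kappa=O(n^{-1/2})\qquad\text{and}\qquad\kappa+\sigma/\sqrt n\le\Phi/L.
\]
Theorem~\ref{thm:local} therefore gives
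\[
R(\hat r)\le G=O\Big(n^{-1/2}+Lh+\frac{\Phi}{Lh}\Big)=O(\sqrt\Phi).
\]
The revenue lost in step 3 is at most $\lambda+\kappa+hG=O(n^{-1/2}+\Phi/L)=O(n^{-1/2})$, which is $O(\Psi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
There are at most $J$ batches, each of size between $N/(2J)$ and $N/J$. Apply the DKW inequality to each batch, conditionally on the past. With probability at least $1-p$, every empirical survival function is uniformly within $\rho$ of the true one. Assume this event.

If $|\hat z-z|\le2\rho$, then $T(\hat z)$ lies between $0$ and $z$, and within $4\rho$ of $z$. Thus
\[
|T(\hat z)-z|\le\min\{|z|,4\rho\}.
\]
Apply this with $z=g(r)-g(\ell)$, which has magnitude at most $\eps_D$, and with $z=S_r(x)-S_\ell(x)$, which vanishes for $x\ge r+\eps$. Comparing~\eqref{eq:soft} with~\eqref{eq:basic}, we find that every evaluated $r$ satisfies
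\[
\Big|\hat\mu(r)-\mu(r)+g(\ell)-\int_r^1\big(\bar S(x)-S_\ell(x)\big)dx\Big|\le s:=\min\{\eps_D,4\rho\}+4\rho\eps.
\]
Consequently any two evaluated points satisfy
\begin{equation}\label{eq:soft-error}
|(\hat\mu-\mu)(r)-(\hat\mu-\mu)(r')|\le\rho|r-r'|+2s.
\end{equation}

The points evaluated in round $k$ differ from $r_0$ by odd multiples of $2^{-k}$, so no point is evaluated twice. We claim that every $y\in\{r_k\pm2^{-k}\}\cap\CC$ has been evaluated and satisfies $\hat\mu(y)\le\hat\mu(r_k)$. This is vacuous for $k=0$. For $k\ge1$, either $y$ was compared with $r_k$ in round $k$, or $y\in\{r_{k-1}\pm2^{-(k-1)}\}$. In the latter case, induction gives $\hat\mu(y)\le\hat\mu(r_{k-1})\le\hat\mu(r_k)$.

Put $\Phi'=\Phi(n')$. Then $s\le4\Phi'/L$, $\rho\le\sqrt{\Phi'}$, and $1/N\le\sqrt{\Phi'}/L\le\sqrt3$. Hence there is $k\in\{0,\dots,K\}$ such that $h=2^{-k}$ lies in $[\sqrt{\Phi'}/(2L),\sqrt{\Phi'}/L]$. Later rounds move the reserve by less than $h$ in total, so $|\hat r-r_k|<h$.

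If $r_k+h\in\CC$, then the claim, \eqref{eq:soft-error} and Lemma~\ref{lem:mvt} give
\[
\PP_{1/L}(\hat r)\le\mu'(\hat r)_+\le\rho+2s/h+2Lh=O(\sqrt{\Phi'}).
\]
Otherwise $\PP_{1/L}(\hat r)\le L(u-\hat r)\le2Lh$, so the same bound holds. The symmetric argument bounds $-\PP_{1/L}(\hat r)$.
\end{proof}

\section{Omitted Proofs: Lower Bounds}

\subsection{Hard Instances}\label{app:instances}

Let $\CC=[1/4,1/2]$ and $r^\circ=3/8$. Define $\phi_L$ on $\CC$ by $\phi_L(1/2)=0$ and
\[
\phi_L'(r)=-\operatorname{sign}(r-r^\circ)\min\{L|r-r^\circ|/2,\ 1/32\}.
\]
Fix a \emph{background} $\phi\in\{0,\phi_L\}$. It is $(L/2)$-smooth, with $|\phi|\le1/128$ and $|\phi'|\le1/32$. The seller is given the demand model
\[
f(r)=\frac14+\frac1{8r}+\frac{\phi(r)}r.
\]
Call a continuously differentiable function $\psi$ on $\CC$ \emph{$H$-small} if $|\psi|\le H$ and $|\psi'|\le1/32$. The next lemma hides such a function in the revenue curve in three ways.

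\begin{lemma}\label{lem:families}
Consider any row of the following table with $H>0$.
\begin{center}
\begin{tabular}{cllcc}
\toprule
Family & Response & Demand model & $\sigma$ & $H$\\
\midrule
1 & $\eps$-bounded & exact & $\eps$ & $\eps/128$\\
2 & perfect & error at most $\eps_D$ & $1$ & $\eps_D/128$\\
3 & diminishing sensitivity & exact & $1$ & $1/128$\\
\bottomrule
\end{tabular}
\end{center}
For every $H$-small $\psi$ there is an instance with model $f$, the listed properties, and revenue $\mu=\mathrm{const}+\phi+\psi$. For an absolute constant $C_1$, the bid distributions of these instances satisfy
\begin{equation}\label{eq:kl}
\KL\big(\B_\psi(r)\,\|\,\B_{\tilde\psi}(r)\big)\le C_1\big(\psi(r)-\tilde\psi(r)\big)^2/\sigma^2\qquad\text{for all }r\in\CC.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Values.} Take $D=f$ in Families 1 and 3, and $D=f+\psi/r$ in Family 2. In each case $D=1/4+1/(8r)+\zeta/r$ with $|\zeta|\le1/64$ and $|\zeta'|\le1/16$. Hence $7/16\le D\le13/16$ and $r^2D'=-1/8+r\zeta'-\zeta<0$. Let $\F$ have mass $1-D(1/4)$ at $0$, density $-D'$ on $\CC$, and mass $D(1/2)$ spread uniformly over $[3/4,1]$. Its demand curve on $\CC$ is $D$.

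\emph{Families 1 and 2.} Take $q>0$ and $w(r)\ge0$ with $q+w(r)\le7/16$. The highest values, of total mass $q$, have $b(0,v)=3/4$ and bid $3/4$ at every $r\in\CC$. All other values have $b(0,v)=0$. At reserve $r\in\CC$, the next highest values, of total mass $w(r)$, bid $r+\eps/4$. The remaining values $v\ge r$ bid $r$. At reserves outside $\CC$, use perfect response.

The two upper groups have $v\ge3/4\ge r+\eps/4$, so bids are monotone and do not exceed values. The response is $\eps$-bounded, and it is perfect if $w=0$. The bids $0$, $r$, $r+\eps/4$ and $3/4$ have probabilities $1-D$, $D-q-w$, $w$ and $q$. Therefore
\begin{equation}\label{eq:four}
\mu(r)=rD(r)+\eps w(r)/4+q(3/4-r).
\end{equation}
Set $q=1/4$. Take $w=1/8+4\psi/\eps\in[3/32,5/32]$ in Family 1, and $w=0$ in Family 2. Then~\eqref{eq:four} equals $\mathrm{const}+\phi+\psi$. In Family 2 we have $g=\psi$, which varies by at most $2H\le\eps_D$.

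Each of the four probabilities is either identically zero in the family or at least $1/16$; in Family 1 this uses $D\ge15/32$. Replacing $\psi$ by $\tilde\psi$ changes two of them, each by at most $4|\psi(r)-\tilde\psi(r)|/\sigma$. The inequality $\KL\le\chi^2$ now gives~\eqref{eq:kl}. If two of the bids coincide, the divergence can only decrease.

\emph{Family 3.} Here $D(1/2)=1/2$. Values $v\in[r,3/4)$ bid $r$. A value $v\ge3/4$ bids $Q_r(4v-3)$, where
\[
Q_r(y)=r+(3/4-r)y+12\psi(r)\,y(1-y),\qquad y\in[0,1].
\]
We have $\partial_yQ_r\in[1/8,1]$, so $Q_r$ increases from $r$ to $3/4$, and this is a valid bidding function. Moreover $\partial_rQ_r(0)=1$ and $\partial_y\partial_rQ_r=-1+12\psi'(r)(1-2y)<0$. Thus $\partial_rb(r,v)$ is nonincreasing in $v>r$. Integrating in $r$ gives diminishing sensitivity. The revenue is
\[
\mu(r)=rD(r)+\tfrac12\big(\tfrac12(3/4-r)+2\psi(r)\big)=\mathrm{const}+\phi(r)+\psi(r).
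\]
The atoms of $\B(r)$ at $0$ and $r$ do not depend on $\psi$. Put $\tau=12\psi(r)$. Given $v\ge3/4$, the bid has density
\[
1/\partial_yQ_r=\big((3/4-r+\tau)^2-4\tau(x-r)\big)^{-1/2},\qquad x\in[r,3/4].
\]
The quantity in parentheses lies in $[1/64,1]$ for all $|\tau|\le12/128$. So the density is at least $1$ and is Lipschitz in $\tau$ with an absolute constant. Again $\KL\le\chi^2$ gives~\eqref{eq:kl}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:lower-ds}}\label{app:lower}

We use two standard facts \cite[Theorem 14.2 and Chapter 15]{LS}. Let $P_0,P_1$ be the laws of an algorithm's transcript on two instances with the same model $f$, and let $a_i$ be the reserve posted in auction $i$. The chain rule gives $\KL(P_0\|P_1)=\E_0\sum_i\KL(\B_0(a_i)\|\B_1(a_i))$. The Bretagnolle--Huber inequality gives $P_0(E^c)+P_1(E)\ge\frac12e^{-\KL(P_0\|P_1)}$ for every event $E$. Since $\frac14p^{1/3}>p$ for $p\le1/10$,
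\begin{equation}\label{eq:test}
\KL(P_0\|P_1)\le\tfrac13\ln(1/p)\quad\Longrightarrow\quad\max\{P_0(E^c),P_1(E)\}>p.
\end{equation}

Our perturbations are rescalings of $\omega(x)=\frac18x(1-x^2)_+^2$. This function is supported on $[-1,1]$ and is $1$-smooth. It satisfies $|\omega(x)|\le|x|/8$, $|\omega'|\le\omega'(0)=1/8$, and $\omega^*:=\max\omega>1/32$.

\begin{lemma}\label{lem:tests}
Let $1\le L\le n^{1/3}$, and fix an algorithm and a family from Lemma~\ref{lem:families}. For each of the following inequalities, there are a background and an instance of the family with $L$-smooth revenue on which it holds with probability greater than $p$:
\[
\text{(a)}\ \ |\PP_{1/L}(\hat r)|^2\ge cL\min\{H,\sigma/\sqrt n\};\qquad
\text{(b)}\ \ \mu^*-\mu(\hat r)\ge c\min\{H,L^{1/5}(\sigma^2/n)^{2/5}\}.
\]
\end{lemma}

\begin{proof}
In each part, define $h$ by setting $Lh^2$ equal to $c_1$ times the stated minimum, where $c_1\le2^{-10}$ is a small absolute constant. Since $\sigma\le1$ and $L\le n^{1/3}$, we have $(Lh)^2\le c_1$. Thus $h\le Lh\le1/32$. Let
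\[
\psi_z(r)=\tfrac12Lh^2\,\omega\big((r-z)/h\big).
\]
The function $2\psi_z$ is $H$-small and $L$-smooth.

(a) Take $\phi=\phi_L$. Let $P_0$ correspond to $\psi=0$ and $P_1$ to $\psi=\psi_{r^\circ}$. Both revenue curves are $L$-smooth. Let $E$ be the event $|\hat r-r^\circ|\le h/48$.

In the first instance, $r+\mu'(r)/L$ lies between $r$ and $r^\circ$, so $\PP_{1/L}=\phi_L'$. Outside $E$ we therefore have $|\PP_{1/L}(\hat r)|\ge Lh/96$. In the second instance $\mu'(r^\circ)=Lh/16$. On $E$, smoothness gives $\mu'(\hat r)\ge Lh/24$, and so
\[
\PP_{1/L}(\hat r)=\min\{\mu'(\hat r),L(1/2-\hat r)\}\ge Lh/24.
\]
By~\eqref{eq:kl}, $\KL(P_0\|P_1)\le C_1N(Lh^2)^2/\sigma^2\le C_1c_1^2\ln(1/p)$. For small $c_1$, part (a) follows from~\eqref{eq:test}.

(b) We follow the usual argument for best-arm identification~\cite{MT}. Take $\phi=0$. Choose $M=\lfloor1/(8h)\rfloor$ disjoint open intervals $I_j\subset\CC$ of length $2h$, with centers $z_j$. Since $h\le1/32$, we have $M-1\ge1/(16h)$.

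Let $P_0$ correspond to $\psi_{z_1}$. For some $j\ge2$, the expected number of auctions with reserve in $I_j$ under $P_0$ is at most $16hN$. Let $P_1$ correspond to $\psi_{z_1}+2\psi_{z_j}$. This function is $H$-small and $L$-smooth because the intervals are disjoint. By~\eqref{eq:kl},
\[
\KL(P_0\|P_1)\le16hN\cdot\frac{C_1(Lh^2/8)^2}{\sigma^2}\le\frac{C_1NL^2h^5}{\sigma^2}\le C_1c_1^{5/2}\ln(1/p).
\]
Let $E$ be the event $\hat r\in I_1$. The revenue gap is at least $\frac12Lh^2\omega^*$ in the first instance outside $E$, and in the second instance on $E$. For small $c_1$, part (b) follows from~\eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each of $\Phi$ and $\Psi$ is at most three times its largest term, so we may treat the nonzero terms separately.

\emph{First terms.} Use the construction leading to~\eqref{eq:four} with $\phi=0$, $D=f$, $w=0$ and $q=1/4\mp\theta$. Here $\theta=c_2/\sqrt n$ for a small absolute constant $c_2\le1/16$. The two instances have perfect response, an exact demand model, and $\mu'\equiv\pm\theta$. Their three bid probabilities are at least $3/16$ and differ by at most $2\theta$. The divergence between the transcripts is therefore $O(N\theta^2)=O(c_2^2\ln(1/p))$.

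Apply~\eqref{eq:test} to the event $\hat r\ge r^\circ$. On one of the instances, with probability greater than $p$, the output is at distance at least $1/8$ from the optimal endpoint. In that case $|\PP_{1/L}(\hat r)|=\theta$ and $\mu^*-\mu(\hat r)\ge\theta/8$.

\emph{Second terms.} Lemma~\ref{lem:tests} for Family 1 gives lower bounds of order $L\eps/\sqrt n$ and $\min\{\eps,L^{1/5}(\eps^2/n)^{2/5}\}$. If $\eps$ is the smaller entry of this minimum, then $\eps\le L/n^2$. In that case $L^{1/5}(\eps^2/n)^{2/5}\le L/n^2\le n^{-1/2}$, so the second term of $\Psi$ is covered by the first.

\emph{Third terms.} Lemma~\ref{lem:tests} for Family 2 gives lower bounds of order $L\min\{\eps_D,n^{-1/2}\}$ and $\min\{\eps_D,L^{1/5}n^{-2/5}\}$. Perfect response is $\eps$-bounded for every $\eps$, so these instances belong to the class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-ds}]
Apply Lemma~\ref{lem:tests} to Family 3, and use $n^{-1/2}\le1$ and $L^{1/5}n^{-2/5}\le1$.
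\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-adaptive}}\label{app:lower-adaptive}

\begin{proof}
Use Family 2 with $H=1/128$ and background $\phi_1$. Let $P_0$ correspond to $\psi=0$. This instance has $D=f$, so it lies in $\I(1,0,0)$.

Let $h_1,\dots,h_J$ be the powers of two in $[N^{-0.4},N^{-0.3}]$, so that $J=\Theta(\ln N)$. For a small absolute constant $c_3$, put
\[
s=c_3\sqrt{J/N},\qquad\psi_j(r)=s\,\omega\big((r-r^\circ)/h_j\big),\qquad L_j=2s/h_j^2.
\]
For large $N$, each $\psi_j$ is $H$-small and $1\le L_j\le N^{1/3}$. The derivative of $\phi_1+\psi_j$ is Lipschitz with constant $1/2+L_j/2\le L_j$. The corresponding instance therefore lies in $\I(L_j,0,1)$. Let $P_j$ be its transcript law.

A single reserve cannot test many of these perturbations at once. Indeed, for every $r$,
\[
\sum_{j=1}^J\psi_j(r)^2\le\frac{s^2}{64}\sum_{j:\,h_j\ge|r-r^\circ|}\frac{(r-r^\circ)^2}{h_j^2}\le s^2.
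\]
By~\eqref{eq:kl} and the chain rule, $\sum_j\KL(P_0\|P_j)\le C_1Ns^2=C_1c_3^2J$. For small $c_3$, some $j$ thus has $\KL(P_0\|P_j)\le\frac13\ln10$. Let $E$ be the event $|\hat r-r^\circ|\le h_j/48$. By~\eqref{eq:test}, either $P_0(E^c)>1/10$ or $P_j(E)>1/10$.

In the first case, use the instance in $\I(1,0,0)$. Outside $E$, as in Lemma~\ref{lem:tests}(a),
\[
|\PP_1(\hat r)|^2\ge(h_j/96)^2=\Omega(N^{-0.8}).
\]
For large $N$ this exceeds $\Phi(N/\ln N)=(\ln N)/N$.

In the second case, use the instance in $\I(L_j,0,1)$. It has $\mu'(r^\circ)=s/(8h_j)=L_jh_j/16$. On $E$, the same argument as in Lemma~\ref{lem:tests}(a) gives
\[
|\PP_{1/L_j}(\hat r)|^2\ge(L_jh_j/24)^2=L_js/288=\Omega\big(L_j\sqrt{(\ln N)/N}\big).
\]
For these parameters $\Phi(N/\ln N)\le2L_j\sqrt{(\ln N)/N}$, which completes the proof.
\end{proof}

\end{document}
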